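# The Plug-in Error of STSA-E: A Counterexample and a Short Proof of the Sharp Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

STSA-E (Guan et al., 2025) fits a ridge classifier for Federated Class-Incremental Learning (FCIL) from a Gram matrix estimated from client class sums. Its main guarantee, Theorem 3.3 of that paper, bounds the normalized plug-in error by $O(t/n)$ after $t$ stages and $n$ samples. **That theorem is false as stated, so it has no proof at full strength.** It fails for bounded features and for Gaussian features, even with balanced classes. We prove a corrected bound by a short argument that needs only fourth moments. For $c$ balanced classes and $K$ clients, the rate is $1/(c\sqrt{nK})$, provided the regularized Gram matrices have smallest eigenvalue of order $n$. A matching lower bound shows that the original rate holds uniformly only when $n=O(Kc^2t^2)$. We also prove the paper's estimation bound, Corollary 3.4, at full strength.

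## 1. Introduction

In FCIL, clients train one classifier on a growing set of classes without pooling their data. With a frozen feature map, the ridge classifier depends on the data only through a Gram matrix and the class-wise feature sums. The method STSA of Guan et al. (2025) collects both. Its variant STSA-E saves communication by collecting only sums and counts, from which the server estimates the Gram matrix.

The analysis of STSA-E uses Gaussian fourth-moment expansions, singular value concentration and eigenvalue perturbation. Any attempt to simplify it meets two obstacles. ① **Limited degrees of freedom.** The server sees $K$ vectors per class however large $n$ is, so more samples do not make the relative error of its estimate vanish. ② **Rank deficiency.** The estimate has rank at most $cK$, so $n$ exceeding the feature dimension does not make it invertible. This raises the question: *which plug-in guarantee is true, and how little is needed to prove it?*

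In this paper, we write the Gram error as one quadratic form in the centered features. Its coefficient matrix has trace zero on each class and an explicit spectrum, which gives the mean and variance together. Hölder's inequality then bounds the plug-in error.

Our contributions are the following three:

- We disprove Theorem 3.3 of Guan et al., both in expectation and on every event of non-vanishing probability.
- We prove a corrected bound with explicit constants and show that its rate is sharp. The upper bound uses no Gaussian identities and no random matrix theory.
- We determine when the original rate is valid, and give a direct proof of the original Corollary 3.4.

## 2. Method

### 2.1 Problem Definition

Fix a stage $t$ and index all classes seen so far by $i=1,\dots,c$. There are $K\ge2$ clients. A *cell* is the set of samples of one class held by one client. Cell $(i,k)$ has size $n_k^{(i)}$ and feature sum $C_k^{(i)}\in\mathbb R^M$. The estimator divides by $n_k^{(i)}$, so every cell is taken to be nonempty. Put
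$$
n^{(i)}=\sum_k n_k^{(i)},\qquad C^{(i)}=\sum_k C_k^{(i)},\qquad n=\sum_i n^{(i)}.
$$

As in the original proofs, labels and client assignments are treated as fixed. The features $x_1,\dots,x_n$ are independent. Those of class $i$ have a common law, with mean $\mu^{(i)}$ and covariance $\Sigma^{(i)}$.

Let $X$ have rows $x_j^\top$, and let $Y$ be the one-hot label matrix. Set $G=X^\top X$ and $C=X^\top Y$. Summed over the stages, the STSA-E estimator is
$$
\hat G=\sum_{i=1}^c\left[\frac{n^{(i)}-1}{K-1}\sum_{k=1}^K\frac{C_k^{(i)}C_k^{(i)\top}}{n_k^{(i)}}-\frac{n^{(i)}-K}{K-1}\,\frac{C^{(i)}C^{(i)\top}}{n^{(i)}}\right].\tag{1}
$$
For $\gamma>0$, define the two classifiers and the plug-in error by
$$
W^\star=(G+\gamma I)^{-1}C,\qquad W_t=(\hat G+\gamma I)^{-1}C,\qquad \Delta=\|XW_t-XW^\star\|_F .
$$
We abbreviate
$$
\lambda=\gamma/n,\qquad \rho=\sum_i\big(n^{(i)}/n\big)^2 .
$$
Always $\rho\le1$, and $\rho=1/c$ for balanced classes.

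**The Original Claim.** Guan et al. take $n>M$. They impose the following conditions at each stage $s$, which has feature matrix $X_s$, $n_s$ samples and $c_s$ classes.

**Assumption 1 (Data Structure).** $\|X_s\|_F\le\sqrt{n_s}\,C_X$, $\operatorname{tr}\Sigma^{(i)}\le C_\Sigma$ and $\|\mu^{(i)}\|^2\le C_\mu$.

**Assumption 2 (Class Balance).** $c_s\sum_{i\text{ in stage }s}(n^{(i)})^2\le C_b\,n_s^2$, where $C_b\ll c_s$.

Their Theorem 3.3 asserts that under these conditions, "with high probability",
$$
\frac1n\,\mathbb E\Delta\le O\!\left(\frac{K+1}{K-1}\cdot\frac{t}{n(\lambda^2+1)}\right),\tag{2}
$$
with constants independent of $(n,t,K,\gamma)$. For fixed $t$, this says that $\Delta$ stays bounded as $n\to\infty$.

**Moment Condition.** For our plug-in bound we assume only that
$$
\mathbb E\|x_j\|^4\le R^4\qquad\text{for all }j.\tag{3}
$$

**Remark 1.** If Assumption 1 holds almost surely for i.i.d. samples, then (3) holds with $R=C_X$. Indeed, if one sample could have norm above $C_X$, all samples of its stage would do so with positive probability. The Gaussian features in the original lemmas satisfy (3) with $R^4=3(C_\Sigma+C_\mu)^2$. Assumption 2 is not needed, but it gives $\rho\le C_b/\min_s c_s$.

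### 2.2 The Estimator as a Quadratic Form

**Proposition 1 (Structure of the estimator).** *There is a deterministic $n\times n$ matrix $S\succeq0$ with $\hat G=X^\top SX$ and $SY=Y$. Under (3),*
$$
\mathbb E\hat G=\mathbb EG,\qquad \mathbb E\|\hat G-G\|_F^2\le\frac{16R^4\rho\,n^2}{K-1}.
$$

The proof is in **Appendix A**. Applied to one stage, this recovers the unbiasedness in Proposition 3.1 of Guan et al. It also improves the $O(n^2)$ bound of their Proposition 3.2 by the factor $\rho/(K-1)$.

### 2.3 A Corrected Guarantee

The original proof takes the smallest eigenvalues of $G$ and $\hat G$ to be of order $n$. We make this event explicit:
$$
\mathcal A_\kappa=\{G\succeq\kappa nI\ \text{ and }\ \hat G\succeq\kappa nI\},\qquad\kappa\ge0 .
$$
By Proposition 1, $\mathcal A_0$ always holds. The results below are proved in **Appendix B**.

**Theorem 2 (Corrected plug-in error).** *Assume (3). For every $\gamma>0$ and $\kappa\ge0$,*
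$$
\frac1n\,\mathbb E\big[\Delta\,\mathbf 1_{\mathcal A_\kappa}\big]\le\frac{4R^4\rho}{\sqrt{n(K-1)}\,(\lambda+\kappa)^2}.\tag{4}
$$
*If $\kappa>0$ and $\mathbb EG\succeq2\kappa nI$, then*
$$
\mathbb P(\mathcal A_\kappa)\ge1-\frac{25R^4\rho}{\kappa^2(K-1)}.\tag{5}
$$

**Remark 2.** With $\kappa=0$, (4) bounds the full expectation and needs no spectral hypothesis. With $\kappa>0$, it remains useful as $\gamma\to0$. For fixed $R$ and $\kappa$, the right side of (5) tends to one as $K/\rho$ grows. Increasing $n$ alone does not improve it.

**Corollary 3 (Where the original rate holds).** *Assume (3) and $n\rho^2\le(K-1)t^2$. Then, for $0<\kappa\le1$,*
$$
\frac1n\,\mathbb E\big[\Delta\,\mathbf 1_{\mathcal A_\kappa}\big]\le\frac{4R^4}{\kappa^2}\cdot\frac{t}{n(\lambda^2+1)}.
$$
*If also $\gamma\ge n$, then $\frac1n\mathbb E\Delta\le 8R^4t/\big(n(\lambda^2+1)\big)$.*

For their Corollary 3.4, Guan et al. posit a model $Y=XW^0+\mathcal E$ with a fixed matrix $W^0$ and add two conditions.

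**Assumption 3 (Stability).** $\|W^0\|_F\le\sqrt M\,r$.

**Assumption 4 (Noise).** $\mathcal E$ is independent of $X$, and its rows have mean zero and covariance $\sigma^2I$.

**Corollary 4 (Estimation error).** *Under Assumptions 1, 3 and 4, for every $\gamma>0$, almost surely*
$$
\frac1n\|XW_t-Y\|_F\le\frac{C_X\,r\sqrt M}{\sqrt n}.
$$

**Remark 3.** The original corollary bounds the expectation of the left side by the right side of (2) plus $O(n^{-1/2})$, so it follows in full. Its scope is narrow, however. The proof shows that, for one-hot labels, Assumption 4 forces $\mathcal E=0$.

## 3. Counterexamples

The results of this section are proved in **Appendix C**.

### 3.1 Main Results

**An Explicit Family.** Take $M=1$. Give every cell the same size $m\ge2$, and draw every feature uniformly from $\{1,3\}$. Divide the classes among the stages in any way. Assumption 1 holds surely with $(C_X,C_\Sigma,C_\mu)=(3,1,4)$, and Assumption 2 holds with $C_b=1$.

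**Theorem 5 (Matching lower bound).** *In this family $\mathcal A_1$ always holds. For all $c\ge1$, $K\ge2$, $m\ge2$ and $\gamma>0$,*
$$
\frac1n\,\mathbb E\Delta\ge\frac{1}{288\,c\sqrt{nK}\,(\lambda+10)^2}.\tag{6}
$$

**Remark 4.** The ratio of (6) to the expression in (2) is at least an absolute constant times $\sqrt n/(ct\sqrt K)$. Letting $m\to\infty$ therefore disproves (2), however $\gamma$ is chosen. The same ratio shows that the condition of Corollary 3 is necessary for this family, up to a constant. Finally, (6) matches (4), with $\kappa=1$ and $R=3$, up to an absolute constant.

**General Feature Laws.** The failure is not specific to this family, and the qualifier "with high probability" does not remove it.

**Proposition 6 (Generic failure).** *Fix $M,K,c,t$ and class laws satisfying (3). Let all cell sizes tend to infinity, with $n^{(i)}/n\to\pi_i>0$ and $\lambda\to\lambda_0\in[0,\infty)$. Put*
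$$
\bar\Sigma=\sum_i\pi_i\Sigma^{(i)},\qquad H=\bar\Sigma+\sum_i\pi_i\mu^{(i)}\mu^{(i)\top}.
$$
*Suppose that $H\succ0$ and that $w=(H+\lambda_0I)^{-1}\pi_1\mu^{(1)}$ satisfies $w^\top\bar\Sigma w>0$. Then $\mathbb P(\Delta\le b_n)\to0$ for every sequence $b_n=o(\sqrt n)$.*

**Remark 5.** In particular, $\mathbb E[\Delta\mathbf 1_{\mathcal F_n}]\to\infty$ for any events $\mathcal F_n$ whose probabilities stay bounded away from zero. The conditions on $H$ and $w$ hold whenever $\bar\Sigma\succ0$ and $\mu^{(1)}\ne0$, which covers nondegenerate Gaussian classes with a nonzero mean. Appendix C also gives an instance satisfying all of Assumptions 1–4.

### 3.2 Ablation on the Spectral Event

For fixed $\gamma$, the indicator in (4) cannot be removed, even when $\mathbb EG=nI$.

**Proposition 7 (Rank-deficient case).** *Fix $c$, $K$, $\gamma$ and $M\ge cK$. Let all features be uniform on $\{-1,1\}^M$, and let all cells have size $m\to\infty$. Then $\mathbb P(\Delta\le b_n)\to0$ for every sequence $b_n=o(n)$.*

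By Markov's inequality, Assumptions 1–2 alone therefore do not even imply $\mathbb E\Delta/n\to0$.

### 3.3 Further Analysis

Three steps of the original proof fail.

**Size of the Class Sums.** The proof bounds $\mathbb E\|C\|_F^2$ by a constant times $tn$. In fact,
$$
\mathbb E\|C\|_F^2=\sum_i\Big[(n^{(i)})^2\|\mu^{(i)}\|^2+n^{(i)}\operatorname{tr}\Sigma^{(i)}\Big].
$$
For a fixed set of classes with nonzero means, this is of order $n^2$. This error accounts for the missing factor $\sqrt n$ in (2).

**Moments of the Scatter Matrix.** For $N$ standard normal scalars, the original Lemma 3.5 gives $(N-1)/N$ as the second moment of $\sum_j(x_j-\bar x)^2$. This sum has law $\chi^2_{N-1}$, whose second moment is $N^2-1$.

**Smallest Eigenvalue.** The proof infers from $n>M$ that $\hat G$ has smallest eigenvalue of order $n$. By (1), $\operatorname{rank}\hat G\le cK$, so this eigenvalue is zero whenever $cK<M$.

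## 4. Related Work

**Closed-Form Federated Learning.** Fed3R (Fanì et al., 2024) aggregates exact ridge statistics. FedCOF (Goswami et al., 2025), first posted in 2024, estimates class covariances from client means. It proves unbiasedness and splits the Gram matrix into within-class and between-class parts. Our matrix $S$ expresses that construction through projections. The resolvent step in our proof is the one used by Guan et al. FedRAN (Arockiaraj et al., 2026) gives a similar deterministic perturbation bound for a different, low-rank summary. We know of no other proof of (2) and no earlier correction of it.

**Batch Means and Sketching.** The covariance estimate inside (1) is a batch-means estimator. Glynn and Whitt (1991) showed that a fixed number of batch means cannot estimate the asymptotic variance consistently, and this idea underlies Proposition 6. Approximating only the Gram matrix is also known as Hessian sketching (Pilanci and Wainwright, 2016; Wang et al., 2017). Pilanci and Wainwright observed that it needs sketch size of order $n$ to match least squares, which parallels Corollary 3. Our variance calculation is the classical orthogonal decomposition of Hoeffding (1948). Theorem 5 uses the standard fourth-moment method for anticoncentration (O'Donnell, 2014).

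## 5. Conclusion and Future Work

The $O(t/n)$ plug-in guarantee for STSA-E is false. One quadratic-form identity and Hölder's inequality give a sharp replacement. The replacement improves as $K^{-1/2}$, which supports the original practice of splitting clients into dummy clients. We have not determined the sharp worst-case rate when $\gamma=o(n)$ and $\hat G$ is singular.

## Impact Statement

This paper corrects a theoretical guarantee. It does not dispute the experiments of Guan et al. or the exactness of STSA.

## Appendix A. Proof of Proposition 1

*Proof.* Consider class $i$, with feature matrix $X^{(i)}$. Put $N=n^{(i)}$ and $a_i=(N-1)/(K-1)$. In $\mathbb R^N$, let $P_0$ be the orthogonal projection onto constant vectors. Let $P_1$ be the orthogonal projection onto vectors that are constant on each cell. Then
$$
X^{(i)\top}P_0X^{(i)}=\frac{C^{(i)}C^{(i)\top}}{N},\qquad X^{(i)\top}P_1X^{(i)}=\sum_k\frac{C_k^{(i)}C_k^{(i)\top}}{n_k^{(i)}}.
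$$
Thus (1) reads $\hat G=X^\top SX$, where $S$ is block diagonal with blocks
$$
S_i=P_0+a_i(P_1-P_0).\tag{7}
$$
The block $S_i$ has eigenvalue $1$ on the constant vectors. Its other eigenvalues are $a_i$, with multiplicity $K-1$, and $0$, with multiplicity $N-K$. Hence $S\succeq0$ and $SY=Y$. The blocks of $L=S-I$ satisfy
$$
\operatorname{tr}L_i=0,\qquad\|L_i\|_F^2=\frac{(N-K)(N-1)}{K-1}\le\frac{N^2}{K-1}.\tag{8}
$$

Let $Z$ have rows $z_j^\top$, where $z_j=x_j-\mathbb Ex_j$. The columns of $X-Z$ are constant on classes, so $L(X-Z)=0$. Since $\operatorname{tr}L_i=0$, we also have $\sum_jL_{jj}\mathbb Ez_jz_j^\top=0$. Therefore
$$
\hat G-G=Z^\top LZ=\sum_jL_{jj}\big(z_jz_j^\top-\mathbb Ez_jz_j^\top\big)+\sum_{j<l}L_{jl}\big(z_jz_l^\top+z_lz_j^\top\big).\tag{9}
$$

Each summand has mean zero, which proves unbiasedness. Any two summands are orthogonal in $L^2$: some $z_j$ occurs in exactly one of them, and integrating over it gives zero. The two kinds of bracket have mean squared Frobenius norm at most
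$$
\mathbb E\|z_j\|^4\le(2R)^4\qquad\text{and}\qquad4\,\mathbb E\|z_j\|^2\,\mathbb E\|z_l\|^2\le4R^4,
$$
respectively. Hence $\mathbb E\|\hat G-G\|_F^2\le16R^4\|L\|_F^2$. By (8), $\|L\|_F^2\le\rho n^2/(K-1)$. ∎

## Appendix B. Estimation Guarantee of STSA-E

**Notation.** For a random matrix or vector $U$, write $[U]_p=(\mathbb E\|U\|_F^p)^{1/p}$. Put $\tau=R^2n\sqrt{\rho/(K-1)}$. Proposition 1 says that $[\hat G-G]_2\le4\tau$.

**Proof of Theorem 2.** The definitions of the two classifiers give
$$
(\hat G+\gamma I)(W_t-W^\star)=(G-\hat G)W^\star.\tag{10}
$$
On $\mathcal A_\kappa$, both regularized inverses have spectral norm at most $1/(n(\lambda+\kappa))$. So on this event,
$$
\Delta\le\frac{\|X\|_F\,\|\hat G-G\|_F\,\|C\|_F}{n^2(\lambda+\kappa)^2}.\tag{11}
$$
By Minkowski's inequality,
$$
[X]_4^2\le\sum_j[x_j]_4^2\le nR^2,\qquad[C]_4^2\le\sum_i[C^{(i)}]_4^2\le\rho n^2R^2.
$$
Hölder's inequality with exponents $4,2,4$ bounds the expected numerator of (11) by
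$$
R\sqrt n\cdot4\tau\cdot Rn\sqrt\rho=\frac{4R^4\rho\,n^{5/2}}{\sqrt{K-1}}.
$$
This proves (4).

For (5), independence gives $[G-\mathbb EG]_2\le R^2\sqrt n$. This is at most $\tau$, because $n^{(i)}\ge K$ implies $\rho n\ge K$. Hence
$$
D=\|G-\mathbb EG\|_F+\|\hat G-G\|_F
$$
satisfies $\mathbb ED^2\le25\tau^2$. Since $\mathbb EG\succeq2\kappa nI$, the event $\{D\le\kappa n\}$ is contained in $\mathcal A_\kappa$. Markov's inequality applied to $D^2$ gives (5). ∎

**Remark.** One may instead read the norm bound in Assumption 1 as an event, without assuming fourth moments. The rate in $n$ and $\lambda$ is unchanged. Let $\mathcal N=\{\|X\|_F\le\sqrt n\,C_X\}$. On $\mathcal N$ we have $\|C\|_F\le\|X\|_F\|Y\|_F\le nC_X$. Also, $\hat G-G=Z^\top SZ-Z^\top Z$ is a difference of positive semidefinite matrices, each with expected trace at most $nC_\Sigma$. So (11) gives
$$
\frac1n\,\mathbb E\big[\Delta\mathbf 1_{\mathcal A_\kappa\cap\mathcal N}\big]\le\frac{2C_X^2C_\Sigma}{\sqrt n\,(\lambda+\kappa)^2}.
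$$

**Proof of Corollary 3.** The hypothesis says that $\rho/\sqrt{n(K-1)}\le t/n$. Insert this into (4). For $0<\kappa\le1$, use $(\lambda+\kappa)^2\ge\kappa^2(\lambda^2+1)$. For $\lambda\ge1$, take $\kappa=0$ and use $\lambda^2\ge(\lambda^2+1)/2$. ∎

**Proof of Corollary 4.** The rows of $Y$ sum to one, so $\mathcal E\mathbf 1=\mathbf 1-XW^0\mathbf 1$. This vector is a function of $X$ and is independent of $X$, so it is almost surely constant. Its entries have variance $c\sigma^2$. Hence $\sigma=0$ and $Y=XW^0$.

By Proposition 1, $\hat GW^0=X^\top SY=C$. Therefore
$$
W_t-W^0=-\gamma(\hat G+\gamma I)^{-1}W^0.
$$
Since $\hat G\succeq0$, it follows that $\|XW_t-Y\|_F\le\|X\|_F\|W^0\|_F\le C_X\,r\sqrt{nM}$. ∎

## Appendix C. Proofs of the Lower Bounds

**Proof of Theorem 5.** Put $N=Km$ and $q=\hat G-G$. All features lie in $[1,3]$, and $S_i\succeq P_0$ by (7). Hence
$$
n\le G\le9n,\qquad n\le\hat G\le9n+|q|,\qquad\|C\|_F\ge n/\sqrt c.
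$$
In particular, $\mathcal A_1$ holds. Since $M=1$,
$$
\Delta=\frac{\sqrt G\,\|C\|_F\,|q|}{(G+\gamma)(\hat G+\gamma)}\ge\frac{n^{3/2}}{\sqrt c\,(9n+\gamma)}\cdot\frac{|q|}{9n+\gamma+|q|}.\tag{12}
$$

The cells have equal size, so each $L_i$ has constant diagonal. This diagonal vanishes by (8). Thus (9) becomes $q=2\sum_{j<l}L_{jl}z_jz_l$, where the $z_j$ are independent uniform signs. Since $N\ge2K$,
$$
\mathbb Eq^2=2\|L\|_F^2=2c(N-K)\frac{N-1}{K-1}\ge2c\cdot\frac N2\cdot\frac NK=\frac{n^2}{cK}.
$$

By Lemma 8 below, with probability at least $1/144$ we have $|q|\ge u$, where $u=n/(2\sqrt{cK})\le n$. The right side of (12) increases with $|q|$. So on this event,
$$
\Delta\ge\frac{n^{3/2}u}{\sqrt c\,(10n+\gamma)^2}=\frac{\sqrt n}{2c\sqrt K\,(\lambda+10)^2}.
$$
Taking expectations and dividing by $n$ gives (6). ∎

**Proof of Proposition 6.** By the law of large numbers, $G/n\to H$ in probability, and the first column $w_n$ of $W^\star$ tends to $w$ in probability. Also $\hat G/n=O_P(1)$, because $\hat G\succeq0$ and $\mathbb E\operatorname{tr}\hat G\le nR^2$. When $G$ is invertible, the first column of (10) gives
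$$
|w_n^\top(\hat G-G)w_n|\le\|w_n\|\,\|\hat G+\gamma I\|_2\,\|G^{-1/2}\|_2\,\Delta.
$$
Consequently, $V_n=w^\top(\hat G-G)w/n$ satisfies
$$
|V_n|\le O_P(1)\,\frac{\Delta}{\sqrt n}+o_P(1).\tag{13}
$$

We next find the limit of $V_n$. Put $s_i^2=w^\top\Sigma^{(i)}w$, and define $\xi_i,p_i\in\mathbb R^K$ by
$$
\xi_{ik}=\big(n_k^{(i)}\big)^{-1/2}\sum_{j\text{ in cell }(i,k)}w^\top z_j,\qquad p_{ik}=\big(n_k^{(i)}/n^{(i)}\big)^{1/2}.
$$
By (7) and (9),
$$
V_n=\frac1n\sum_i\Big[\langle\xi_i,p_i\rangle^2+a_i\big(\|\xi_i\|^2-\langle\xi_i,p_i\rangle^2\big)-\sum_{j\text{ in class }i}(w^\top z_j)^2\Big].
$$
By the central limit theorem, the $\xi_i$ converge in law to independent $N(0,s_i^2I_K)$ vectors. Along any subsequence on which the unit vectors $p_i$ converge, $V_n$ therefore converges in law to
$$
V=\sum_i\pi_is_i^2\Big(\frac{Q_i}{K-1}-1\Big),
$$
where the $Q_i$ are independent $\chi^2_{K-1}$ variables. This law does not depend on the subsequence, so the whole sequence converges.

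Some $s_i$ is positive, so $V$ has no atoms. If $b_n=o(\sqrt n)$, then (13) gives
$$
\limsup_n\mathbb P(\Delta\le b_n)\le\mathbb P(|V|\le\varepsilon)
$$
for every $\varepsilon>0$. Let $\varepsilon\to0$. ∎

**Remark (An instance satisfying Assumptions 1–4).** Take balanced classes, $M=c+1$ and $\gamma=n$. Give class $i$ the feature $(e_i,\zeta)$, with $\zeta$ uniform on $\{0,1\}$. The features are bounded, and $Y=XW^0$ for $W^0=(I_c\ \ 0)^\top$. So all four assumptions hold. No nonzero linear form vanishes on all the feature values, so $H\succ0$.

Write $w=(v,\beta)$ with $v\in\mathbb R^c$. Then $w^\top\bar\Sigma w=\beta^2/4$. Suppose $\beta=0$. The first $c$ equations of $(H+I)w=\mu^{(1)}/c$ then give $v=e_1/(c+1)$, while the last gives $\mathbf 1^\top v=1$. These are incompatible, so $\beta\ne0$ and Proposition 6 applies.

**Proof of Proposition 7.** Put
$$
g_{ik}=C_k^{(i)}/\sqrt m,\qquad\bar g_i=\frac1K\sum_kg_{ik},\qquad u_i=\sqrt K\,\bar g_i .
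$$
By (7),
$$
\hat G=\sum_iu_iu_i^\top+\sum_{i,k}a_i(g_{ik}-\bar g_i)(g_{ik}-\bar g_i)^\top.
$$
Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the span of all $g_{ik}-\bar g_i$. The first column $\hat w$ of $W_t$ solves $(\hat G+\gamma I)\hat w=\sqrt{n/c}\,u_1$. Applying $\Pi$ removes the second sum and gives
$$
\|\hat w\|\ge\sqrt{n/c}\;T_n,\qquad T_n=\frac{\|\Pi u_1\|}{\gamma+\sum_i\|u_i\|^2}.
$$

The $g_{ik}$ converge in law to $cK\le M$ independent standard Gaussian vectors, which are almost surely linearly independent. At every linearly independent configuration, $T_n$ is a continuous and positive function of the $g_{ik}$. Hence $T_n$ converges in law to an almost surely positive variable.

With probability tending to one, $G\succeq nI/4$. Moreover, $\|XW^\star\|_F\le\|Y\|_F=\sqrt n$. So with probability tending to one,
$$
\Delta\ge\frac{nT_n}{2\sqrt c}-\sqrt n,
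$$
which proves the claim. ∎

**Lemma 8 (Anticoncentration).** *Let $q$ be a nonzero multilinear polynomial of degree at most two in independent uniform signs. Then $\mathbb P\big(q^2\ge\tfrac14\mathbb Eq^2\big)\ge1/144$.*

*Proof.* Bonami's lemma states that a multilinear polynomial $f$ of degree at most $d$ in independent uniform signs satisfies $\mathbb Ef^4\le9^d(\mathbb Ef^2)^2$. The Paley–Zygmund inequality states that
$$
\mathbb P(U\ge\theta\,\mathbb EU)\ge(1-\theta)^2\,\frac{(\mathbb EU)^2}{\mathbb EU^2}
$$
for $0\le\theta\le1$ and $U\ge0$ with $0<\mathbb EU^2<\infty$. For both, see O'Donnell (2014, Section 9.1). Take $d=2$, $U=q^2$ and $\theta=1/4$. ∎
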